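# A Sharp Lower Bound for Majorize–Minimize Metropolis–Hastings Samplers in Bayesian Median Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Majorize–Minimize adapted Metropolis–Hastings (3MH) algorithm preconditions a Langevin proposal with the curvature matrix of a quadratic tangent majorant of the potential. We determine what can be gained by optimizing over all such majorants in a standard model: median regression in dimension $d$, with a random sign design, Laplace noise, a flat prior and $n\ge d^6$ observations. The relaxation stepsize may be bounded by any constant smaller than 2, whereas 3MH allows $\sqrt2$. With high probability, every reversible sampler of this form has a bounded mean square jump and a warm-start mixing time of order at least $d$. Its metric may be non-diagonal, discontinuous and chosen after seeing the data. Some majorant attains the order $d$, while the ordinary Metropolis adjusted Langevin algorithm needs only $O(d^{1/3})$ iterations on the same posterior. We also quantify the effect of Huber smoothing.**

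***Index Terms*—MCMC methods, Majorization-Minimization, mixing time, lower bounds, robust regression**

## I. Introduction

Consider the recovery of a signal $\bar x\in\mathbb R^d$ from the measurements

$$z_s=H_s^\top\bar x+\nu_s,\qquad s\in\{1,\dots,n\},\tag{1}$$

where $H_s\in\mathbb R^d$ is known and $\nu_s$ is Laplace noise. The negative log-likelihood is a sum of absolute values. Minimizing it through successive quadratic majorants is a classical use of the Majorize–Minimize (MM) principle [2].

Bayesian inference calls for samples from the posterior rather than a minimizer. Marnissi, Chouzenoux, Benazza-Benyahia and Pesquet [1] brought the MM principle to this task. Their 3MH algorithm takes a relaxed MM step, adds Gaussian noise shaped by the majorant, and applies a Metropolis–Hastings test. They construct three metrics and prove geometric ergodicity for super-exponential targets when the drift is truncated. They leave the convergence speed open, expecting it to depend on the conditioning of the metric.

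A potential has many majorants besides these three, and a slow chain might simply reflect a poor choice. We therefore ask how fast the algorithm is with the *best* majorant, regardless of the cost of finding it.

For Model (1), with a random sign design, a flat prior, $n\ge d^6$ and the stepsizes of [1], the answer is $\Theta(d)$ iterations from a warm start. This is the order associated with the random walk sampler [3]. Yet the posterior is close to a standard Gaussian, and the Metropolis adjusted Langevin algorithm (MALA) mixes in $O(d^{1/3})$ iterations.

The loss comes from combining majorization with reversibility. A majorant at $y$ must be stiff across every kink of the potential that passes near $y$. A long Gaussian move from $x$ cannot be tuned to the kinks near its landing point $y$. The proposal at $y$ is then too narrow across these kinks to generate the return move, so the move is rejected.

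Section II defines the samplers and the model and reviews earlier work. Section III states the results. The lower bound is proved in Section IV and the upper bounds in Section V. Section VI concludes.

## II. Problem statement and related work

### A. MM samplers

Let $\mathcal J:\mathbb R^d\to\mathbb R$ be convex and let $\pi\propto e^{-\mathcal J}$ be a probability measure. Where $\mathcal J$ is not differentiable, $\nabla\mathcal J$ denotes a fixed measurable choice of subgradient. A positive definite matrix $Q$ is a *majorant matrix at $x$* if

$$(\forall v\in\mathbb R^d)\quad \mathcal J(x+v)\le \mathcal J(x)+v^\top\nabla\mathcal J(x)+\tfrac12v^\top Qv.\tag{2}$$

We fix $\bar\varepsilon\in[\sqrt2,2[$ throughout.

**Definition II.1.** Let $Q(\cdot)$, $\varepsilon(\cdot)\in\,]0,\bar\varepsilon]$ and $\theta(\cdot)\in[0,1]$ be measurable, with $Q(x)$ a majorant matrix at almost every $x$. Set

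$$\Sigma(x)=\varepsilon(x)^2Q(x)^{-1},\qquad g(x,\cdot)=\mathcal N\Big(x-\tfrac{\theta(x)}2\Sigma(x)\nabla\mathcal J(x),\ \Sigma(x)\Big).\tag{3}$$

An *MM sampler* is a $\pi$-reversible Markov kernel $P$ such that $P(x,E\setminus\{x\})\le g(x,E)$ for every $x$ and every Borel set $E$.

The 3MH algorithm corresponds to $\theta=1$, a constant $\varepsilon\le\sqrt2$ and the Metropolis–Hastings rule. The factor $\theta$ covers the truncated drift of [1, Eq. (24)], as well as proposals without drift. Other reversible acceptance rules are allowed, and so is the *lazy* version $(I+P)/2$. For $\theta=1$, the range $\varepsilon<2$ is exactly the one in which (2) guarantees a strict decrease of $\mathcal J$ at the proposal mean, away from critical points.

We use two measures of efficiency. The first is the stationary mean square jump used in [1], and the second is the warm-start mixing time:

$$\mathrm{MSJ}(P)^2=\int\|x-y\|^2\,\pi(dx)P(x,dy),$$

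$$T(P)=\min\big\{t:\ \|\mu P^t-\pi\|_{\rm TV}\le\tfrac14\ \text{ for every probability measure }\mu\le2\pi\big\}.$$

Let $T^*$ be the infimum of $T(P)$ over all MM samplers.

### B. Regression model

Let $U$ be uniform on $[-1,1]$ and set $\psi_\delta(r)=\mathbb E|r+\delta U|$. Thus $\psi_0=|\cdot|$, for which we choose the subgradient $-1$ at the origin. For $\delta>0$, $\psi_\delta$ is the Huber function, equal to $(r^2+\delta^2)/(2\delta)$ on $[-\delta,\delta]$ and to $|r|$ elsewhere. We consider

$$\mathcal J(x)=\sum_{s=1}^n\psi_\delta(r_s(x)),\qquad r_s(x)=H_s^\top x-z_s.\tag{4}$$

**Assumption II.1.** The data follow (1). The entries of the vectors $H_s$ are uniform on $\{\pm n^{-1/2}\}$, each $\nu_s$ has density $\frac12e^{-|\cdot|}$, and all these variables are independent. Moreover, $n\ge d^6$ and $0\le\delta\le d/n$.

For $\delta=0$, $\pi$ is the exact posterior under a flat prior. For $\delta>0$, (4) is one of the data fidelity terms covered by [1, Assumption III.1]. The usual half-quadratic majorant has curvature

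$$Q_1(x)=\sum_{s=1}^n\frac{H_sH_s^\top}{\max(|r_s(x)|,\delta)}.\tag{5}$$

We set

$$\tau=\max(\delta,1/n),\qquad \kappa=\frac d{n\tau}\in[1,d].$$

Thus $\kappa$ is the curvature $\|H_s\|^2/\delta$ of a single smoothed kink, capped at $d$.

### C. Related work

The orders $d$ for the random walk and $d^{1/3}$ for MALA come from optimal scaling theory [3], [4]. Non-asymptotic lower bounds are proved for MALA in [5]–[7] and for the random walk in [8]. They concern a fixed proposal covariance. For position-dependent covariances, [1], [9], [10] study geometric ergodicity. Optimal quadratic majorants have been studied for optimization in dimension one [11]. We know of no earlier lower bound that holds for all majorant metrics at once.

For nonsmooth posteriors close to a Gaussian, polynomial mixing goes back to [12]. Tang and Yang [13] proved the $d^{1/3}$ bound for MALA in that setting, including quantile regression. Theorem III.1(iii) is a version of their result, and we claim no novelty for it. Liu and Tong [14] obtained a uniform acceptance bound for MALA on nonsmooth strongly log-concave targets, related to our Proposition V.2. Proposition V.1 adapts the paraboloid proof [16, Sec. 3.3] of Słodkowski's density estimate [15].

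## III. Main results

The letters $c,C$ denote positive constants that depend at most on $\bar\varepsilon$ and may change from line to line.

**Theorem III.1.** *Let Assumption II.1 hold with $d\ge d_0(\bar\varepsilon)$. With probability at least $1-1/d$ over the data, the following statements hold for (4).*

*(i) Every MM sampler $P$ satisfies*
$$\mathrm{MSJ}(P)^2\le Cd/\kappa\qquad\text{and}\qquad T(P)\ge c\kappa.$$

*(ii) $T^*\le C\min\{d,\ \kappa\log^2n+d^{1/3}\}$.*

*(iii) Lazy MALA with a suitable constant stepsize has mixing time at most $Cd^{1/3}$.*

*In particular, if $0\le\delta\le1/n$, then $cd\le T^*\le Cd$.*

The event in the theorem does not depend on the sampler, so the metric may be tailored to the data. When $n=d^6$ and $d^{1/3}\le\kappa<d$, the proof of (ii) also shows that a constant scalar majorant is optimal up to a factor $C\log^2d$. In that regime, adapting the metric gains at most this factor.

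The upper bound of order $d$ follows from a general result. Let $\chi$ be the Cheeger constant of $\pi$, that is, the largest number such that $\chi\,\mathbb E_\pi|f-\operatorname{med}f|\le\mathbb E_\pi\|\nabla f\|$ for all Lipschitz $f$.

**Theorem III.2.** *Let $\mathcal J$ be convex, with a measurable majorant matrix $Q_0(x)$ at almost every $x$. Assume that, for some $L>0$,*

$$(\forall x,y)\quad\|\nabla\mathcal J(x)-\nabla\mathcal J(y)\|\le L\|x-y\|+\sqrt L.\tag{6}$$

*Let $K=C_0Ld$, where $C_0$ is a sufficiently large absolute constant. Let $\mathcal A_K$ be the set of points at which $KI_d$ is a majorant matrix. Then lazy 3MH with $\varepsilon=\sqrt2$, and with $Q=KI_d$ on $\mathcal A_K$ and $Q=Q_0$ elsewhere, has mixing time at most $C(1+Ld/\chi^2)$.*

This bound does not depend on $Q_0$, whose spectrum may be unbounded. It counts iterations only, and we do not claim that membership in $\mathcal A_K$ is cheap to test.

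**Remark III.1.** Majorization alone does not force short proposals. Take $\delta=1/n$ and a fixed $x$. The noise density is at most $1/2$, so $\mathbb E\operatorname{tr}Q_1(x)\le d(2+\log n)$. Hence, with probability at least $1/2$,
$$\operatorname{tr}Q_1(x)^{-1}\ge \frac{d^2}{\operatorname{tr}Q_1(x)}\ge\frac d{4+2\log n}.$$
Theorem III.1(i) nevertheless bounds the mean square jump of the chain by a constant.

**Remark III.2.** Some restriction on $\varepsilon$ is necessary. For $\delta>0$, MALA itself has the form (3), with a very large constant majorant compensated by a very large stepsize.

## IV. Lower bound analysis

We work under Assumption II.1, with $d$ large. By translation, we may take $\bar x=0$. Set

$$\eta=\frac{2-\bar\varepsilon}4,\qquad\beta=\frac{d\log n}{\sqrt n}\le\frac{6\log d}{d^2},\qquad x^*=-\nabla\mathcal J(0).$$

Let $B$ and $B'$ be the closed balls with center $x^*$ and radii $2\sqrt d$ and $3\sqrt d$.

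### A. Geometry of the potential

We probe $\mathcal J$ at the scale of its kinks through

$$\Lambda(y,u)=\tau^{-1}\big[\mathcal J(y+\sqrt\tau u)+\mathcal J(y-\sqrt\tau u)-2\mathcal J(y)\big].$$

As a function of $u$, $\Lambda$ is convex, even and zero at the origin. It is therefore nonnegative and nondecreasing along rays. If $Q$ is a majorant matrix at $y$, then

$$\mathcal J(y+v)+\mathcal J(y-v)-2\mathcal J(y)\le v^\top Qv,\qquad\text{so that}\qquad\Lambda(y,u)\le u^\top Qu.\tag{7}$$

The second difference of one term of (4) is

$$\Delta(r,a):=\psi_\delta(r+a)+\psi_\delta(r-a)-2\psi_\delta(r)=2\,\mathbb E\big(|a|-|r+\delta U|\big)_+.\tag{8}$$

**Proposition IV.1.** *With probability at least $1-1/d$, the following properties hold.*

*(P1) On $B'$, $\|\nabla\mathcal J(x)-(x-x^*)\|\le d^{-2/3}$. Moreover, (6) holds with $L=2$.*

*(P2) For all $y\in\mathbb R^d$ and $\rho\ge0$, $\#\{s:|r_s(y)|\le\rho\}\le C(n\rho+d\log n)$.*

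*(P3) For every integer $k\in[1,4\sqrt d]$, every unit vector $e$ and every segment $I\subset B$ parallel to $e$,*
$$\big|\{y\in I:\Lambda(y,ke)<(1-\eta/2)k^2\}\big|\le3\exp(-ck)\,|I|+C\beta,$$
*where $|\cdot|$ denotes length.*

*(P4) If $\delta\ge1/n$, then $\nabla\mathcal J$ is $C\kappa\log^2n$-Lipschitz.*

*Proof.* See Appendix A. □

From now on, the data are fixed and satisfy (P1)–(P4). Let $\gamma=\mathcal N(x^*,I_d)$.

**Proposition IV.2.** *We have $\pi\le2\gamma$ on $B$, $\|\pi-\gamma\|_{\rm TV}\le Cd^{-1/6}$, and*
$$\int_{B^c}\|x-x^*\|^2\,\pi(dx)\le e^{-cd}.$$

*Proof.* By (P1), $\mathcal J(x)-\mathcal J(x^*)$ differs from $\|x-x^*\|^2/2$ by at most $3d^{-1/6}$ on $B'$. Fix a unit vector $\omega$. By (P1) and convexity, the slope of $r\mapsto\mathcal J(x^*+r\omega)$ is at least $2\sqrt d-1$ for $r\ge2\sqrt d$. On that half-line, $r^{d+1}e^{-\mathcal J(x^*+r\omega)}$ therefore has logarithmic derivative at most $-1$.

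Its integral over the half-line is thus at most twice its integral over $[2\sqrt d,2\sqrt d+1]$. The corresponding shell lies in $B'$, and $\gamma(B^c)\le e^{-d/2}$. The three claims follow after normalization. □

### B. Proposed moves

Fix an MM sampler. We first show that a long proposal, whatever its covariance, usually sees almost the full average curvature at its landing point.

**Proposition IV.3.** *For almost every $x\in B$,*
$$\int_B\|y-x\|^2\,\mathbf 1\big\{\Lambda(y,y-x)<(1-\eta)\|y-x\|^2\big\}\,g(x,dy)\le C.$$

*Proof.* Applying (7) to unit vectors $v$ and using (P1) gives $Q(x)\succeq I_d/2$. Hence $\Sigma:=\Sigma(x)\preceq8I_d$. Write the proposal as $y=x+\Sigma^{1/2}\zeta$, where $\zeta\sim\mathcal N(m,I_d)$ and
$$\|m\|\le\sqrt2\,\|\nabla\mathcal J(x)\|\le3\sqrt d.$$

Let $\zeta=R\omega$ in polar coordinates. Given $\omega$, the radius $R$ has the log-concave density
$$f(r)\propto r^{d-1}\exp(-r^2/2+r\,\omega^\top m).$$
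Its mode $r_0$ exceeds $\sqrt d/4$, since $(\log f)'$ is positive at that point. Thus $(\log f)''\ge-17$ on $[r_0,\infty[$. It follows that $1\ge f(r_0)\int_0^\infty e^{-17t^2/2}dt$, and so $f\le4$.

Given $\omega$, we have $y=x+\rho e$ for a fixed unit vector $e$, where $\rho=\sigma R$ and $\sigma=\|\Sigma^{1/2}\omega\|\le\sqrt8$. The density of $\rho$ is at most $4/\sigma$, and its superlevel sets are intervals. Apply (P3) to the part of each corresponding segment that lies in $B$, and integrate over the level. For every integer $k\in[1,4\sqrt d]$, this gives

$$\mathbb P\big(y\in B,\ \Lambda(y,ke)<(1-\eta/2)k^2\ \big|\ \omega\big)\le3\exp(-ck)+C\beta/\sigma.\tag{9}$$

Choose an integer $k_0=k_0(\eta)\ge1$ such that $(1-\eta)(k+1)^2\le(1-\eta/2)k^2$ for $k\ge k_0$. Moves with $\rho<k_0$ contribute at most $k_0^2$ to the integral. Since $\rho\le4\sqrt d$ when $y\in B$, moves with $R>5\sqrt d$ contribute at most $16d\,e^{-d/2}$.

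Any other move counted in the integral belongs to the event in (9) with $k=\lfloor\rho\rfloor$, by monotonicity of $\Lambda$ along rays. Given $\omega$, these moves contribute at most
$$\sum_{1\le k\le5\sigma\sqrt d}(k+1)^2\big(3\exp(-ck)+C\beta/\sigma\big)\le C+C\beta\sigma^2d^{3/2}\le C.\qquad\square$$

### C. Return moves

In contrast, the noise allowed by a majorant at $y$ sees little curvature at $y$.

**Proposition IV.4.** *With $w\sim\mathcal N(0,\Sigma(y))$,*
$$\int_B\mathbb E\,\Lambda(y,w/\eta)\ \pi(dy)\le Cn\tau.$$

*Proof.* Fix $y$ at which $Q=Q(y)$ is a majorant matrix, and put $k_s=1+|r_s(y)|/\tau$. Then $|r_s(y)|+\delta\le\tau k_s$. All the terms (8) are nonnegative. Hence, by (7), every $v$ with $H_s^\top v=2\tau k_s$ satisfies
$$v^\top Qv\ge\Delta(r_s(y),2\tau k_s)\ge2\tau k_s.$$
The minimum of $v^\top Qv$ under this constraint is $(2\tau k_s)^2/(H_s^\top Q^{-1}H_s)$. Therefore

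$$H_s^\top\Sigma(y)H_s\le8\tau k_s.\tag{10}$$

It follows that $|H_s^\top w|\le\sqrt{8\tau k_s}\,|Z_s|$ for a standard normal variable $Z_s$. Set $Y_s=2+\sqrt8|Z_s|/\eta$. By (8), the $s$-th term of $\Lambda(y,w/\eta)$ is at most
$$2\big(\sqrt{8k_s}\,|Z_s|/\eta-k_s+2\big)_+\le2\big(Y_s\sqrt{k_s}-k_s\big)_+\le2Y_s^2\,\mathbf 1\{k_s<Y_s^2\}\le2Y_s^6k_s^{-2}.$$
Thus $\mathbb E\Lambda(y,w/\eta)\le C\sum_s(1+|r_s(y)|/\tau)^{-2}$.

Since $\pi\le2\gamma$ on $B$, it remains to bound $\sum_s\phi(r_s(x^*))$, where
$$\phi(r)=\mathbb E\big(1+|r+\sqrt{d/n}\,Z|/\tau\big)^{-2},\qquad Z\sim\mathcal N(0,1).$$
The function $\phi$ is even and unimodal, being a convolution of two such functions. It satisfies $\int\phi=2\tau$ and $\max\phi\le\tau\sqrt{n/d}$. Applying (P2) to its superlevel sets gives
$$\sum_s\phi(r_s(x^*))\le C\big(n\tau+\tau\sqrt{nd}\,\log n\big)\le Cn\tau.\qquad\square$$

### D. Proof of Theorem III.1(i)

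*Step 1: symmetrization.* Let $\Gamma$ be the restriction of $\pi(dx)P(x,dy)$ to $\{x\ne y\}$. By reversibility, $\Gamma$ is symmetric, and

$$\Gamma\le\pi(dx)g(x,dy),\qquad\Gamma\le\pi(dy)g(y,dx).\tag{11}$$

By Proposition IV.2, pairs with an endpoint outside $B$ contribute at most $8e^{-cd}$ to $\mathrm{MSJ}(P)^2$.

Put $u=x-y$ and $A(y,x)=(y-x)^\top\nabla\mathcal J(y)$. By symmetry, it suffices to bound $\int_E\|u\|^2d\Gamma$, where
$$E=\{(x,y)\in B^2:\ A(y,x)\le A(x,y)\}.$$
On $E$, (P1) gives

$$2A(y,x)\le u^\top\big(\nabla\mathcal J(x)-\nabla\mathcal J(y)\big)\le(\|u\|+1)^2.\tag{12}$$

The part of $E$ where $\Lambda(y,u)<(1-\eta)\|u\|^2$ contributes at most $C$, by Proposition IV.3 and the first bound in (11). Let $E'$ be the rest of $E$.

*Step 2: the drift cannot supply the return move.* On $E'$ we use the second bound in (11). Under $g(y,\cdot)$, with all coefficients evaluated at $y$,
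$$u=b+w,\qquad b=-\tfrac\theta2\Sigma\nabla\mathcal J(y),\qquad w\sim\mathcal N(0,\Sigma).$$
Let $G=\|\Sigma^{1/2}\nabla\mathcal J(y)\|$. The variable $\xi=w^\top\nabla\mathcal J(y)/G$ is standard normal; if $G=0$, set $\xi=0$. Then $2A(y,x)=G(\theta G-2\xi)$. When $\theta G>2|\xi|$, this is at least $(\theta G-2|\xi|)^2$. In all cases, (12) yields $\theta G\le\|u\|+1+2|\xi|$. Since $\varepsilon/2\le1-2\eta$,

$$(b^\top Qb)^{1/2}=\tfrac\varepsilon2\,\theta G\le(1-2\eta)\big(\|u\|+1+2|\xi|\big).\tag{13}$$

On $E'$, convexity of $\Lambda(y,\cdot)$ and (7) give
$$(1-\eta)\|u\|^2\le\Lambda(y,b+w)\le\frac{b^\top Qb}{1-\eta}+\eta\,\Lambda(y,w/\eta).$$
Multiply by $1-\eta$, take square roots and insert (13). We obtain
$$\eta\|u\|\le1+2|\xi|+\Lambda(y,w/\eta)^{1/2}\quad\text{on }E'.$$
Squaring and applying Proposition IV.4 gives $\int_{E'}\|u\|^2d\Gamma\le C(1+n\tau)$. Since $n\tau=d/\kappa\ge1$, the bound on the mean square jump follows.

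*Step 3: mixing time.* Let $(X_t)$ be the stationary chain. Some coordinate function $f$ satisfies $\mathbb E(f(X_1)-f(X_0))^2\le C/\kappa$. As in [17], the spectral theorem and the inequality $1-\lambda^t\le t(1-\lambda)$ on $[-1,1]$ give
$$\mathbb E(f(X_t)-f(X_0))^2\le Ct/\kappa.$$
Let $m$ be the median of $f$ and let $\mu=\pi(\cdot\mid f>m)\le2\pi$. By Proposition IV.2, $\pi(m<f\le m+\frac1{10})\le\frac1{20}$. Markov's inequality then yields
$$\mu P^t(f\le m)\le\tfrac1{10}+200\,Ct/\kappa.$$
If $\|\mu P^t-\pi\|_{\rm TV}\le1/4$, the left side is at least $1/4$. Hence $t\ge c\kappa$. □

**Remark IV.1.** The lower bound also holds for some super-exponential targets, the class considered in [1, Theorem IV.1]. In the original coordinates, add a Gaussian prior term $\frac\alpha2\|x\|^2$ with $0<\alpha\le d^{-2}(1+\|\bar x\|)^{-1}$, and keep the same $x^*$. The gradient changes by $O(d^{-3/2})$ on $B'$, which fits within the slack in the proof of (P1). The function $\Lambda$ increases by $\alpha\|u\|^2$. This preserves (P3) and adds at most $8\alpha d/\eta^2$ in Proposition IV.4. The rest of the proof is unchanged.

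## V. Matching upper bounds

### A. Points with a moderate majorant

**Proposition V.1.** *Let $\mathcal J$ be convex and satisfy (6), and let $K>L$. For every $m\in\mathbb R^d$,*
$$\mathcal N(m,2K^{-1}I_d)(\mathcal A_K)\ge1-Ld/K-\sqrt{Ld/K}.$$

*Proof.* Subtracting a linear function from $\mathcal J$ leaves $\mathcal A_K$ unchanged, so we may assume $\nabla\mathcal J(m)=0$. Define $F(y)=y-\nabla\mathcal J(y)/K$.

For every $v$, the function $\mathcal J-\frac K2\|\cdot-v\|^2$ attains its maximum, by (6). At a maximizer $y$, a paraboloid touches the convex function $\mathcal J$ from above. Hence $\mathcal J$ is differentiable at $y$, $y\in\mathcal A_K$ and $F(y)=v$. So $F$ maps $\mathcal A_K$ onto $\mathbb R^d$.

Let $y,y'\in\mathcal A_K$ and $p=\nabla\mathcal J(y)-\nabla\mathcal J(y')$. At the point $y-p/K$, the tangent plane at $y'$ lies below the majorant at $y$. This reads
$$\|p\|^2/(2K)\le\mathcal J(y)-\mathcal J(y')-(y-y')^\top\nabla\mathcal J(y').$$
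Adding the symmetric inequality gives $p^\top(y-y')\ge\|p\|^2/K$. Thus $F$ is 1-Lipschitz on $\mathcal A_K$ and does not increase volume there.

By (6), $\|F(y)-m\|\ge(1-L/K)\|y-m\|-\sqrt L/K$. The fraction of the ball of center $m$ and radius $r$ occupied by $\mathcal A_K$ is therefore at least
$$\Big(1-\frac LK-\frac{\sqrt L}{Kr}\Big)_+^d\ge1-\frac{Ld}K-\frac{d\sqrt L}{Kr}.$$
The Gaussian in the statement is a mixture of uniform laws on these balls, in which $Kr^2/2$ is chi-squared with $d+2$ degrees of freedom. Hence $\mathbb E\,r^{-1}\le\sqrt{K/(2d)}$, which concludes the proof. □

### B. Acceptance and conductance

Let $M_h$ be the MALA kernel with proposal $q_h(x,\cdot)=\mathcal N(x-h\nabla\mathcal J(x),2hI_d)$. Write $y=x-h\nabla\mathcal J(x)+w$, and set
$$p=\nabla\mathcal J(y)-\nabla\mathcal J(x),\qquad D=\mathcal J(x)-\mathcal J(y)-(x-y)^\top\nabla\mathcal J(y).$$
Expanding the two proposal densities shows that the Hastings ratio $\mathcal R$ satisfies

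$$\log\mathcal R=D-\tfrac12p^\top w-\tfrac h4\|p\|^2.\tag{14}$$

**Proposition V.2.** *Let $\mathcal J$ be convex and satisfy (6), and let $Lhd\le1/64$. From every $x$, the rejection probability of $M_h$ is at most $4(Lhd)^{1/3}$.*

*Proof.* By (6), $\mathcal J(x+v)\le\mathcal J(x)+v^\top\nabla\mathcal J(x)+L\|v\|^2+\frac12$. Compare this with the tangent plane at $y$, taking $v=p/(2L)$. With $t=\|p\|/\sqrt L$, we get $D\ge(t^2/4-1/2)_+$.

Let $\alpha=(Lhd)^{1/3}$, so that $Lh\le\alpha\le1/4$. If $\sqrt L\|w\|\le\alpha$, then
$$\log\mathcal R\ge(t^2/4-1/2)_+-\alpha t/2-\alpha t^2/4\ge-2\alpha,$$
as one checks separately for $t\le2$ and $t\ge2$. Finally, $\mathbb P(\sqrt L\|w\|>\alpha)\le2Lhd/\alpha^2=2\alpha$. □

The chain in Theorem III.2 may hardly move outside $\mathcal A_K$. The next result shows that such a set cannot form a bottleneck if proposals avoid it with high probability.

**Proposition V.3.** *There is an absolute constant $\alpha_0>0$ with the following property. Let $q(x,\cdot)=\mathcal N(m(x),\sigma^2I_d)$, where*
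$$(\forall x,x')\quad\|m(x)-m(x')\|\le2\|x-x'\|+\sigma/2.$$
*Let $\lambda=\min(1,\sigma\chi)$, and let $M,P$ be $\pi$-reversible kernels. Assume that Borel sets $\Omega,\mathcal A$ satisfy:*

- *$\pi(\Omega^c)\le\alpha_0\lambda$;*
- *$\|M(x,\cdot)-q(x,\cdot)\|_{\rm TV}\le\alpha_0$ and $q(x,\mathcal A^c)\le\alpha_0$ for $x\in\Omega$;*
- *$\|P(x,\cdot)-q(x,\cdot)\|_{\rm TV}\le\alpha_0$ for $x\in\Omega\cap\mathcal A$.*

*Then $T((I+P)/2)\le C\lambda^{-2}$.*

*Proof.* See Appendix B. □

Under (6), $q_h$ satisfies the condition on $m(\cdot)$ as soon as $hL\le1/2$.

### C. Proof of Theorem III.2

Take $h=1/K$, $q=q_h$, $M=M_h$, $\Omega=\mathbb R^d$ and $\mathcal A=\mathcal A_K$. Let $P$ be the non-lazy 3MH kernel of the theorem. From $x\in\mathcal A_K$, it proposes according to $q_h$, and it accepts a point of $\mathcal A_K$ with the same probability as $M_h$. Its rejection probability thus exceeds that of $M_h$ by at most $q_h(x,\mathcal A_K^c)$.

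The total variation distance between a Metropolis–Hastings kernel and its proposal is at most the rejection probability. For $C_0$ large enough, Propositions V.1 and V.2 therefore give all the hypotheses of Proposition V.3, with $\sigma^2=2/K$. □

### D. Proof of Theorem III.1(ii) and (iii)

Two log-concave probability measures at total variation distance at most $1/2$ have Cheeger constants within an absolute factor of each other [18, Sec. 5]. Proposition IV.2 thus gives $\chi\ge c$. By (P1), Theorem III.2 applies with $L=2$ and $Q_0=Q_1+I_d$. Hence $T^*\le Cd$.

We next show that, for a small absolute constant $c_2$,

$$d^{-2}\le h\le c_2d^{-1/3}\quad\Longrightarrow\quad T((I+M_h)/2)\le C/h.\tag{15}$$

Let $\Omega=\{x:|\,\|x-x^*\|^2-d\,|\le d^{2/3}\}$. Proposition IV.2 and chi-squared concentration give $\pi(\Omega^c)\le C\exp(-cd^{1/3})$, which is at most $\alpha_0\lambda$ for large $d$.

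Fix $x\in\Omega$ and put $v=\nabla\mathcal J(x)$, so that $|\,\|v\|^2-d\,|\le2d^{2/3}$. Write $w=\sqrt{2h}\,\zeta$. On the event $\|\zeta\|\le2\sqrt d$, whose probability is at least $1-e^{-d/2}$, the proposal $y$ lies in $B'$. There (P1) gives
$$p=y-x+O(d^{-2/3}),\qquad D=\tfrac12\|y-x\|^2+O(d^{-1/6}).$$
Substitution in (14) yields
$$\log\mathcal R=\frac{h^2}2\big(\|v\|^2-\|\zeta\|^2\big)-\frac{h^3}4\|v\|^2-\frac{h(1-h)}2\,v^\top w+O(d^{-1/6}).$$
The explicit terms have expected absolute value at most $C(h^2d^{2/3}+h^3d+h^{3/2}d^{1/2})$. For small $c_2$ and large $d$, the rejection probability on $\Omega$ is therefore at most $\alpha_0$. Proposition V.3, with $P=M=M_h$ and $\mathcal A=\mathbb R^d$, proves (15) and hence (iii).

Finally, suppose that $\delta\ge1/n$. By (P4), $KI_d$ is a majorant matrix everywhere for $K=\max(C\kappa\log^2n,\ d^{1/3}/c_2)$. With this metric and $\varepsilon=\sqrt2$, 3MH equals $M_{1/K}$. Thus (15) gives $T^*\le CK$ whenever $K\le d^2$. This covers the case $\kappa\log^2n<d$. In the opposite case, (ii) follows from $T^*\le Cd$. □

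## VI. Conclusion

For median regression with a random sign design and $n\ge d^6$, the best MM sampler has a warm-start mixing time of order exactly $d$. On this model, no refinement of the majorant can bring 3MH, with its prescribed stepsizes, to the $d^{1/3}$ order of MALA.

The bound concerns reversible chains with the proposal (3). It does not apply to data augmentation, to non-reversible schemes, or to metrics that do not majorize the potential at the current point. We have not optimized the condition $n\ge d^6$, and we do not know the best mixing time for bounded stepsizes $\varepsilon\ge2$.

## Appendix A
## Proof of Proposition IV.1

Recall that $\bar x=0$, so $z_s=\nu_s$. Let $(H,\nu)$ be a generic observation and let $\tilde H=\sqrt nH$. For a unit vector $e$,
$$\mathbb E(\tilde H^\top e)^2=1,\quad\mathbb E(\tilde H^\top e)^4\le3,\quad|\tilde H^\top e|\le\sqrt d,\quad\mathbb P(\tilde H^\top e>t)\le\exp(-t^2/2)\ \ (t\ge0).$$

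Given the noise, the coordinates of $x^*$ are independent Rademacher sums of variance at most 1. By Chebyshev's inequality, $\|x^*\|\le2\sqrt d$ with probability at least $1-1/(3d)$.

Intersections of at most three open or closed half-spaces of $\mathbb R^{d+1}$ form a class of VC dimension at most $Cd$. Let $\mathbb P_n$ be the empirical law of the observations. The relative Vapnik–Chervonenkis inequalities [20, Sec. 5.1] imply that, with probability at least $1-1/n$, all sets $S$ in this class satisfy

$$|\mathbb P_n(S)-\mathbb P(S)|\le C\Big(\sqrt{\mathbb P(S)\,\frac{d\log n}n}+\frac{d\log n}n\Big).\tag{16}$$

*Proof of (P1).* This is a uniform expansion of the kind used in [21]. For a unit vector $e$,
$$e^\top\big(\nabla\mathcal J(x)-\nabla\mathcal J(y)\big)=2\sqrt n\ \mathbb E_U\,\mathbb P_n\big[(\tilde H^\top e)(\mathbf 1_{W(x,y)}-\mathbf 1_{W(y,x)})\big],$$
where $W(x,y)=\{H^\top y+\delta U\le\nu<H^\top x+\delta U\}$. The noise density is at most $1/2$. For fixed $U$, the Cauchy–Schwarz inequality therefore gives
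$$\mathbb P\big(W(x,y)\cap\{\pm\tilde H^\top e>t\}\big)\le\|x-y\|\,n^{-1/2}\exp(-t^2/4).$$
Apply (16) to these sets and integrate over $t\in[0,\sqrt d]$. With $\bar g(x)=\mathbb E\nabla\mathcal J(x)$, we obtain, for all $x,y$,

$$\|\nabla\mathcal J(x)-\nabla\mathcal J(y)-\bar g(x)+\bar g(y)\|\le C\big(\sqrt{\beta\|x-y\|}+\beta\sqrt d\big).\tag{17}$$

We have $\bar g(0)=0$. The Jacobian of $\bar g$ at $x$ is $\mathbb E[\tilde H\tilde H^\top\exp(-|H^\top x+\delta U|)]$, which lies between $(1-\delta-2\|x\|/\sqrt n)I_d$ and $I_d$ and is positive semidefinite. Thus $\bar g$ is 1-Lipschitz, and (17) gives (6) with $L=2$.

For $x\in B'$ we have $\|x\|\le5\sqrt d$, hence $\|\bar g(x)-x\|\le Cd^{-2}$. Taking $y=0$ in (17) gives
$$\|\nabla\mathcal J(x)-(x-x^*)\|\le Cd^{-3/4}\sqrt{\log d}\le d^{-2/3}.$$

*Proof of (P2).* Apply (16) to the slab $\{|H^\top y-\nu|\le\rho\}$, whose probability is at most $\rho$.

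*Proof of (P3).* Fix $k$ and $e$, and set $v=k\sqrt\tau\,e$ and $\ell=k\sqrt{n\tau}\ge k$. Consider a deterministic progression $y_j=y_0+jv$, $0\le j<N$, in the ball of center 0 and radius $5\sqrt d$. For a set $S$ of $m$ indices, put
$$a_s=H_s^\top v,\qquad X_s=\sum_{j\in S}\Delta(r_s(y_j),a_s).$$
The $X_s$ are independent and nonnegative, and $\sum_sX_s=\tau\sum_{j\in S}\Lambda(y_j,ke)$. From (8),
$$\int\Delta(r,a)\,dr=2a^2,\qquad\sum_{j\in\mathbb Z}\Delta(r+ja,a)=2|a|.$$

Only noise values of size $O(d/\sqrt n)$ contribute to $X_s$, and on that range the noise density lies in $[\frac12(1-\eta/8),\frac12]$. Hence
$$(1-\eta/8)\,ma_s^2\le\mathbb E[X_s\mid H_s]\le ma_s^2,\qquad X_s\le2|a_s|.$$
Since $\mathbb E|\tilde H^\top e|^3\le2$, it follows that
$$\sum_s\mathbb EX_s\ge(1-\eta/8)\,mk^2\tau,\qquad\sum_s\mathbb EX_s^2\le4mk^3\tau^{3/2}n^{-1/2}.$$

Independent nonnegative variables satisfy [22]
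$$\mathbb P\Big(\sum_sX_s\le\sum_s\mathbb EX_s-t\Big)\le\exp\Big(-\frac{t^2}{2\sum_s\mathbb EX_s^2}\Big).$$
Call $j$ *deficient* if $\Lambda(y_j,ke)<(1-\eta/4)k^2$, and let $c_1=\eta^2/1024$. Taking $t=\eta mk^2\tau/8$ shows that all indices in $S$ are deficient with probability at most $\exp(-2c_1\ell m)$. Choose
$$m=\big\lceil3\exp(-c_1k)N+C_1\ell^{-1}d\log n\big\rceil.$$
Then $\binom Nm\le(3N/m)^m\le\exp(c_1km)$. The progression therefore has $m$ or more deficient indices with probability at most $\exp(-c_1\ell m)\le n^{-c_1C_1d}$.

Now let $y_0$ and $e$ range over $n^{-3}$-nets of the ball and of the unit sphere, and let $k\le4\sqrt d$ and $N\le n$. There are at most $n^{Cd}$ choices. For $C_1$ large enough, with probability at least $1-1/n$, each such progression contained in the ball has fewer than $m$ deficient indices.

Any progression in $B$ with step $k\sqrt\tau\,e$ has at most $n$ points, all of norm at most $4\sqrt d$. Moving $(y_0,e)$ to the nets displaces each $y_j$ and $y_j\pm v$ by $O(\sqrt d\,n^{-3})$. Since $\mathcal J$ is $n$-Lipschitz and $\tau^{-1}\le n$, each $\Lambda(y_j,ke)$ changes by $O(\sqrt d/n)\le\eta/4$. So every $N$-point progression of this kind contains at most
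$$3\exp(-c_1k)N+C_1\ell^{-1}d\log n$$
points where $\Lambda(\cdot,ke)<(1-\eta/2)k^2$.

Finally, partition $I$ into such progressions, indexed by an offset in $[0,k\sqrt\tau[$, and integrate over the offset. Since $k\sqrt\tau/\ell=n^{-1/2}$, this gives (P3).

*Proof of (P4).* The gradient is continuous and piecewise affine, with Jacobian $\delta^{-1}\sum_{|r_s(x)|<\delta}H_sH_s^\top$. By (P2) and $n\delta\le d$, this sum has at most $m=\lceil Cd\log n\rceil$ terms.

An $m\times d$ random sign matrix has norm at most $C(\sqrt m+\sqrt d+t)$ with probability at least $1-2e^{-t^2}$ [23, Theorem 4.4.5]. Take $t^2=2m\log n$ and a union bound over the at most $n^m$ sets of $m$ observations. With probability at least $1-2/n$, all the Jacobians have norm at most $Cd\log^2n/(n\delta)=C\kappa\log^2n$.

The failure probabilities add up to at most $1/(3d)+4/n\le1/d$. □

## Appendix B
## Proof of Proposition V.3

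If two sets $S_1,S_2$ are at distance at least $r$, the definition of $\chi$ applied to $\min(1,\operatorname{dist}(\cdot,S_1)/r)$ gives

$$\pi\big((S_1\cup S_2)^c\big)\ge\chi r\min(\pi(S_1),\pi(S_2)).\tag{18}$$

Let $a=1/100$. For a Borel set $S$, define
$$S^+=\{x:q(x,S)\ge1-a\},\quad S^-=\{x:q(x,S)\le a\},\quad Z(S)=(S^+\cup S^-)^c.$$
Since $\|q(x,\cdot)-q(x',\cdot)\|_{\rm TV}\le\|m(x)-m(x')\|/(2\sigma)$, the sets $S^+$ and $S^-$ are at distance greater than $\sigma/2$.

Invariance of $\pi$ under $M$ gives $|\int q(x,S)\pi(dx)-\pi(S)|\le2\alpha_0$ and $\pi(\mathcal A^c)\le3\alpha_0$. Take $\alpha_0\le a/6$. If $\pi(Z(S))\le a$, it follows that

$$\pi(S^+)\ge\pi(S)-3a,\qquad\pi(S^-)\ge\pi(S^c)-3a.\tag{19}$$

Together with (18), this shows that, in all cases,

$$\min(\pi(S),\pi(S^c))\ge5a\quad\Longrightarrow\quad\pi(Z(S))\ge a\lambda.\tag{20}$$

Let $1/10<\pi(S)\le1/2$. We claim that $\pi(Z(S)\cap\mathcal A)\ge c_3\lambda$ for an absolute constant $c_3>0$, provided that $\alpha_0$ is small enough. If $\pi(Z(S))>a$, this follows from $\pi(\mathcal A^c)\le a/2$.

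Otherwise, (19) allows us to apply (20) to $S^+$, so that $\pi(Z(S^+))\ge a\lambda$. For $x\in Z(S^+)$ we have $a<q(x,S^+)<1-a$. By the Gaussian isoperimetric inequality, the points outside $S^+$ and within distance $\sigma/2$ of it have $q(x,\cdot)$-measure at least an absolute constant $c_4>0$. All these points lie in $Z(S)$. Hence
$$\pi(Z(S)\cap\mathcal A)\ge\int_{Z(S^+)\cap\Omega}M(x,Z(S)\cap\mathcal A)\,\pi(dx)\ge(c_4-2\alpha_0)(a-\alpha_0)\lambda,$$
which proves the claim when $\alpha_0\le c_4/4$.

Take also $\alpha_0\le c_3/2$. Then $Z(S)\cap\mathcal A\cap\Omega$ has measure at least $c_3\lambda/2$. On this set, both $P(x,S)$ and $P(x,S^c)$ are at least $a/2$. By reversibility,
$$\int_SP(x,S^c)\,\pi(dx)\ge c\lambda.$$

For a lazy reversible chain whose flow out of every set $S$ with $1/10<\pi(S)\le1/2$ is at least $\varphi$, [19, Corollary 1.6] bounds the total variation distance at time $t$, from any $\mu\le2\pi$, by $\frac15+2(1-\varphi^2/2)^t$. Applying this to $(I+P)/2$ concludes the proof. □

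## References

[1] Y. Marnissi, E. Chouzenoux, A. Benazza-Benyahia, and J.-C. Pesquet, "Majorize–Minimize adapted Metropolis–Hastings algorithm," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[2] D. R. Hunter and K. Lange, "Quantile regression via an MM algorithm," *J. Comput. Graph. Stat.*, vol. 9, 2000.

[3] G. O. Roberts, A. Gelman, and W. R. Gilks, "Weak convergence and optimal scaling of random walk Metropolis algorithms," *Ann. Appl. Probab.*, vol. 7, 1997.

[4] G. O. Roberts and J. S. Rosenthal, "Optimal scaling of discrete approximations to Langevin diffusions," *J. R. Stat. Soc. Ser. B*, vol. 60, 1998.

[5] S. Chewi, C. Lu, K. Ahn, X. Cheng, T. Le Gouic, and P. Rigollet, "Optimal dimension dependence of the Metropolis-adjusted Langevin algorithm," in *Proc. COLT*, 2021.

[6] Y. T. Lee, R. Shen, and K. Tian, "Lower bounds on Metropolized sampling methods for well-conditioned distributions," in *Proc. NeurIPS*, 2021.

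[7] K. Wu, S. Schmidler, and Y. Chen, "Minimax mixing time of the Metropolis-adjusted Langevin algorithm for log-concave sampling," *J. Mach. Learn. Res.*, vol. 23, 2022.

[8] C. Andrieu, A. Lee, S. Power, and A. Q. Wang, "Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles," *Ann. Appl. Probab.*, vol. 34, 2024.

[9] S. Livingstone, "Geometric ergodicity of the random walk Metropolis with position-dependent proposal covariance," *Mathematics*, vol. 9, 2021.

[10] V. Roy and L. Zhang, "Convergence of position-dependent MALA with application to conditional simulation in GLMMs," *J. Comput. Graph. Stat.*, vol. 32, 2023.

[11] J. de Leeuw and K. Lange, "Sharp quadratic majorization in one dimension," *Comput. Stat. Data Anal.*, vol. 53, 2009.

[12] A. Belloni and V. Chernozhukov, "On the computational complexity of MCMC-based estimators in large samples," *Ann. Stat.*, vol. 37, 2009.

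[13] R. Tang and Y. Yang, "On the computational complexity of Metropolis-adjusted Langevin algorithms for Bayesian posterior sampling," *J. Mach. Learn. Res.*, vol. 25, 2024.

[14] S. Liu and X. T. Tong, "Spectral gap of Metropolis algorithms for non-smooth distributions under isoperimetry," arXiv:2601.21763, 2026.

[15] Z. Słodkowski, "The Bremermann–Dirichlet problem for $q$-plurisubharmonic functions," *Ann. Scuola Norm. Sup. Pisa*, vol. 11, 1984.

[16] K. R. Payne and D. F. Redaelli, "A primer on semiconvex functions in general potential theories," arXiv:2303.14477, 2023.

[17] K. Ball, "Markov chains, Riesz transforms and Lipschitz maps," *Geom. Funct. Anal.*, vol. 2, 1992.

[18] E. Milman, "On the role of convexity in isoperimetry, spectral gap and concentration," *Invent. Math.*, vol. 177, 2009.

[19] L. Lovász and M. Simonovits, "Random walks in a convex body and an improved volume algorithm," *Random Struct. Algorithms*, vol. 4, 1993.

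[20] S. Boucheron, O. Bousquet, and G. Lugosi, "Theory of classification: a survey of some recent advances," *ESAIM Probab. Stat.*, vol. 9, 2005.

[21] X. He and Q.-M. Shao, "On parameters of increasing dimensions," *J. Multivariate Anal.*, vol. 73, 2000.

[22] A. Maurer, "A bound on the deviation probability for sums of non-negative random variables," *J. Inequal. Pure Appl. Math.*, vol. 4, 2003.

[23] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
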